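# Fejér monotone Generalized Modular String-Averaging cannot attain the Chebyshev rate for three subspaces

Claude

*Autonomous unpublished manuscript*

## Abstract

Barshad and Censor study Generalized Modular String-Averaging (GMSA) with relaxation parameters that may exceed 1. We bound the speed that such methods can have. For every sufficiently large $\kappa$ we construct three closed subspaces of a separable Hilbert space that are linearly regular with constant $\kappa$, and take their projections as input operators. Suppose that the steps are chosen independently of the starting point and are nonexpansive, as they are in the convergence theorem of Barshad and Censor. If the modules have depth at most $d\le\kappa^2$, then the worst-case relative error after $n$ steps is at least
$$\exp\big(-Kn\min\{(d/\kappa)^{4/3},\sqrt d/\kappa\}\big),$$
where $K$ is an absolute constant. For fixed $d$, halving the error therefore takes at least of the order of $\kappa^{4/3}$ steps. By contrast, $O(\kappa)$ steps suffice for two subspaces, and for three with Chebyshev acceleration. With unrestricted depths, halving the error requires total depth at least of the order of $\kappa\sqrt{\ln\kappa}$. The bound with exponent $4/3$ extends to all polynomial steps that are nonexpansive for every triple of subspaces and have degree at most a small multiple of $\kappa$. We do not know whether these exponents are sharp.

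## 1 Introduction

String-averaging was introduced by Censor, Elfving and Herman [7]. Reich and Zalas [17] made it modular, so that convex combinations and compositions of relaxed input operators can be nested, and Barshad, Gibali and Reich [3] allowed infinitely many input operators. The result is the Generalized Modular String-Averaging (GMSA) procedure.

Barshad and Censor [2] study the strong convergence, under bounded regularity, of
$$x^{k+1}=x^k+\lambda_k(T_kx^k-x^k),$$
where the $T_k$ are produced by this procedure. If the $T_k$ are $\rho$-strongly quasi-nonexpansive, their Theorem 3.2 permits $\lambda_k\le1+\rho-\varepsilon$. Whole modules may thus be over-relaxed, as long as the iteration stays Fejér monotone. We ask how fast a method in this class can be.

The natural test case is a $\kappa$-linearly regular family of subspaces. For a fixed number of sets and fixed string parameters, the linear rate of Bargetz, Reich and Zalas [1, Theorem 9] halves the error in $O(\kappa^2)$ steps. Chebyshev acceleration needs only $O(\kappa)$ rounds of projections, which is the optimal order for polynomial methods [12]. For two subspaces, over-relaxation alone attains this order with Fejér monotone steps and no memory. This goes back to Young's theory of successive over-relaxation [20]; see Fält and Giselsson [9] and Peng and Yin [14].

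We show that this fails for three subspaces, and hence for larger and infinite families. The *depth* of a module is the number of consecutive rounds of projections in it. For all large $\kappa$ we construct one $\kappa$-linearly regular triple with the following property (Theorem 4.5). If $n$ nonexpansive GMSA steps halve the error for every starting point, then, with an absolute constant $c>0$:

- $n\ge c\max\{(\kappa/d)^{4/3},\kappa/\sqrt d\}$ if all depths are at most $d\le\kappa^2$;
- $nd\ge c\kappa^{6/5}$ if all depths are at most $d$, whatever $d$ is;
- the sum of the depths is at least $c\kappa\sqrt{\ln\kappa}$ in every case.

The modules, weights, controls and relaxation parameters may change at each step and may depend on the subspaces. The bounds are uniform in the margin $\varepsilon$ of [2]. Theorem 4.6 extends the exponent $4/3$ to all polynomial steps of degree $d\le c\kappa$ that are nonexpansive for every triple. So, among such steps of bounded degree, over-relaxing the inner modules as well would not give the Chebyshev rate.

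To our knowledge, the best earlier lower bound for this whole class is the one of order $\kappa$ that holds for all polynomial methods. The worst-case results of Oswald and Zhou [13] and of Sun and Ye [18] concern particular orderings and the dependence on the number of equations.

The difficulty lies in the parameters $\lambda_k>1$. Without them, every step is a convex combination of products of reflections. With them, negative coefficients appear, and on some triples they give an almost quadratic speed-up (Example 5.4). We therefore use three subspaces at a small angle $\theta$ to each other, depending on a further real parameter. We continue one matrix coefficient of the iteration analytically in that parameter. On the unit circle it is computed in a Banach space in which a nonexpansive step of depth $d$ has norm $1+O(\theta^2d^2)$. The two-constants theorem then prevents fast decay on the real axis.

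Several ingredients are borrowed. We use Voiculescu's Fock space operators [19] and the free Ornstein–Uhlenbeck semigroup [4], realized by a rotation as in Popa's malleable deformations [15]. Their counterpart on free groups is Haagerup's family of positive definite functions [11], which Pytlik and Szwarc [16] continued analytically. Lemma 3.2 is a commutator estimate in the spirit of Dabrowski [8]. Deducing lower bounds on an interval from upper bounds on a disc is a standard device; see, for example, [6].

Section 2 contains definitions and tools. In Section 3 we construct the subspaces, and in Section 4 we prove the lower bounds. Section 5 applies them to the algorithm of [2] and gives complementary examples.

## 2 Preliminaries

Hilbert spaces are real unless stated otherwise. We use the following notation.

- For closed subspaces $C_0,C_1,C_2$, the orthogonal projection onto $C_j$ is $P_j$, and $R_j:=2P_j-Id$ is the reflection.
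- For a word $w=(i_1,\dots,i_m)$ in the letters $0,1,2$, we put $|w|:=m$ and $R_w:=R_{i_1}\cdots R_{i_m}$. The empty word gives $Id$.
- For $u\in\mathbb R^2$ and a pair of operators $A=(A_1,A_2)$, we write $|u|$ for the Euclidean norm and $u\cdot A:=u_1A_1+u_2A_2$.

**Algorithm 2.1.** Given $x^0$, operators $T_k$ and numbers $\lambda_k\in[0,2]$, put
$$x^{k+1}:=S_kx^k,\qquad S_k:=Id+\lambda_k(T_k-Id).$$

We write $\Pi_n:=S_{n-1}\cdots S_0$, so that $x^n=\Pi_nx^0$.

### 2.1 Regularity, modules and steps

**Definition 2.2.** A finite family $\{C_j\}$ of closed subspaces with intersection $C$ is *$\kappa$-linearly regular* if $\operatorname{dist}(x,C)\le\kappa\max_j\operatorname{dist}(x,C_j)$ for all $x$.

**Definition 2.3.** *Modules* and their *depths* are defined recursively.

1. $Id+\alpha(P_j-Id)$, where $\alpha\in[0,2]$, is a module of depth 1.
2. A finite convex combination of modules is a module. Its depth is the largest of their depths.
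3. A finite composition of modules is a module. Its depth is the sum of their depths.

For an ordinary string-averaging operator, the depth is the length of the longest string.

**Definition 2.4.** A *step of depth $d\ge1$* is an expression $S=\sum_{|w|\le d}c_wR_w$ with real coefficients satisfying $\sum c_w=1$. It can be evaluated on any triple of subspaces. It is *universal* if $\|S\|\le1$ for every triple in every Hilbert space. A *GMSA step of depth $d$* is $Id+\lambda(T-Id)$, where $T$ is a module of depth $d$ and $\lambda\in[0,2]$.

Since $Id+\alpha(P_j-Id)=(1-\frac\alpha2)Id+\frac\alpha2R_j$, induction shows that a module of depth $d$ expands into a convex combination of the $R_w$ with $|w|\le d$. Hence a GMSA step is a step, and
$$\sum_w|c_w|\le|1-\lambda|+\lambda\le3. \tag{2.1}$$

**Remark 2.5.** Take the input operators of [2] to be $U_n:=P_{n\bmod3}$. Every output $T_k$ of the GMSA procedure is then a module. If it is built in at most $N$ recursive steps, each with at most $M$ operands, its depth is at most $M^N$. In [2, Theorem 3.2], $T_k$ is $\rho$-strongly quasi-nonexpansive and $\lambda_k\le1+\rho$. Since $T_k0=0$, this gives
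$$\begin{aligned}\|S_kx\|^2&=(1-\lambda_k)\|x\|^2+\lambda_k\|T_kx\|^2-\lambda_k(1-\lambda_k)\|T_kx-x\|^2\\&\le\|x\|^2-\lambda_k(1+\rho-\lambda_k)\|T_kx-x\|^2\le\|x\|^2 .\end{aligned}$$
So the steps allowed there are GMSA steps that are nonexpansive for the given triple.

### 2.2 Two results from function theory

**Theorem 2.6** (Bernstein's inequality [5, Theorem 11.1.2]). *If $f$ is an entire function of exponential type at most $\tau$ and $|f|\le1$ on $\mathbb R$, then $|f^{(m)}(0)|\le\tau^m$ for all $m\ge0$.*

**Theorem 2.7** (two-constants theorem for a slit disc). *Let $p$ be entire, $z_0\in\mathbb R$ and $0<t<h$. Suppose that $|p|\le e^M$ on the circle $|z-z_0|=h$ and $|p|\le e^{-\gamma}$ on $[z_0-h,z_0]$. Then*
$$\ln|p(z_0+t)|\le\omega M-(1-\omega)\gamma,\qquad\omega:=\tfrac4\pi\arctan\sqrt{t/h}.$$

This is the maximum principle for $\ln|p|$ on the slit disc. The function $\frac4\pi\operatorname{Re}\arctan\sqrt{(z-z_0)/h}$ is bounded and harmonic there, with boundary values 0 on the slit and 1 on the circle, except at their common point.

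### 2.3 The full Fock space

Let $e_1,\dots,e_4$ be the standard basis of $\mathbb R^4$, and let
$$\mathcal F:=\mathbb R\Omega\oplus\bigoplus_{q\ge1}(\mathbb R^4)^{\otimes q},\qquad\|\Omega\|=1.$$
For $f\in\mathbb R^4$ define $l(f)\xi:=f\otimes\xi$ and $r(f)\xi:=\xi\otimes f$, with $l(f)\Omega=r(f)\Omega=f$. Let $P_\Omega$ be the projection onto $\mathbb R\Omega$. Evaluation on elementary tensors gives
$$\begin{gathered}l(f)^*l(g)=r(f)^*r(g)=\langle f,g\rangle Id,\qquad l(f)r(g)=r(g)l(f),\\ l(f)^*r(g)-r(g)l(f)^*=\langle f,g\rangle P_\Omega .\end{gathered}\tag{2.2}$$

For $s\in[0,1]$ and $j=1,2$ put
$$f_j:=se_j+\sqrt{1-s^2}\,e_{j+2},\qquad F_j:=l(e_j)-l(e_j)^*,\qquad G_j:=r(f_j)-r(f_j)^*,$$
and
$$B_j^s:=F_j-G_j .$$
The vectors $f_1,f_2$ are orthonormal. By (2.2), every $F_i$ commutes with every $G_j$. The operators $B^s_j$ are skew-adjoint, have norm at most 4, and depend on $s$ continuously in norm. Also $B_j^s\Omega=e_j-f_j$, which vanishes for $s=1$.

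## 3 The construction of the three subspaces

Let $A=(A_1,A_2)$ be a pair of bounded operators on a Banach space $\mathcal V$, and put $A_0:=0$. On $\mathcal V\oplus\mathcal V$ define
$$R_j(x,y):=(e^{A_j}y,\ e^{-A_j}x),\qquad j=0,1,2. \tag{3.1}$$
For a step $S$, let $S(A)$ be its value at these operators.

If $\mathcal V$ is a Hilbert space and $A_1,A_2$ are skew-adjoint, then $R_j$ is an orthogonal involution. It is the reflection in
$$C_j:=\{(e^{A_j}y,y):y\in\mathcal V\}.$$
We call $(C_0,C_1,C_2)$ the *graph triple* of $A$.

**Lemma 3.1.** *Let $A_1,A_2$ be skew-adjoint of norm at most 1, and let $0<g\le1$. If $y$ satisfies $\max_j\|A_jy\|\ge g\|y\|$, then for every $x$,*
$$\|(x,y)\|\le\frac{10}g\max_j\operatorname{dist}((x,y),C_j).$$

**Proof.** Put $\delta:=\max_j\|x-e^{A_j}y\|=\sqrt2\max_j\operatorname{dist}((x,y),C_j)$. Then $\|x-y\|\le\delta$ and $\|e^{A_j}y-y\|\le2\delta$. Since
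$$e^{A_j}y-y=\int_0^1e^{\tau A_j}A_jy\,d\tau\quad\text{and}\quad\|e^{\tau A_j}-Id\|\le\tau,$$
we have $\|e^{A_j}y-y\|\ge\frac12\|A_jy\|$. Hence $\|y\|\le4\delta/g$ and $\|x\|\le5\delta/g$. The claim follows because $\sqrt{2\cdot41}<10$. ∎

The next lemma is where we need two operators $B_1^s,B_2^s$, and thus three subspaces.

**Lemma 3.2.** *For $s\in[0,1]$ and $y=c\Omega+y'$ with $y'\perp\Omega$,*
$$\max_{j=1,2}\|B_j^sy\|\ge\tfrac16\big(2\|y'\|^2+4(1-s)c^2\big)^{1/2}\ge\tfrac15\sqrt{1-s}\,\|y\|.$$

**Proof.** Put $a_j:=l(e_j)-r(f_j)$, so that $B_j^s=a_j-a_j^*$. By (2.2),
$$a_j^*a_j-a_ja_j^*=2Id-l(e_j)l(e_j)^*-r(f_j)r(f_j)^*-2sP_\Omega .$$
Both $\sum_jl(e_j)l(e_j)^*$ and $\sum_jr(f_j)r(f_j)^*$ are orthogonal projections that annihilate $\Omega$. Summing over $j=1,2$ therefore gives
$$\sum_j(a_j^*a_j-a_ja_j^*)\ge2(Id-P_\Omega)+4(1-s)P_\Omega .$$
With $W:=(2\|y'\|^2+4(1-s)c^2)^{1/2}$, this yields
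$$W^2\le\sum_j\big(\|a_jy\|^2-\|a_j^*y\|^2\big)=\sum_j\langle(a_j+a_j^*)y,\,B_j^sy\rangle .$$
The vector $(a_j+a_j^*)\Omega=e_j-f_j$ has norm $\sqrt{2(1-s)}$. By the Cauchy–Schwarz inequality,
$$\|(a_j+a_j^*)y\|\le\sqrt{2(1-s)}\,|c|+4\|y'\|\le\sqrt{\tfrac12+8}\;W\le3W .$$
Thus $W\le6\max_j\|B_j^sy\|$. Finally, $W^2\ge2(1-s)\|y\|^2$ and $\sqrt2/6>1/5$. ∎

From now on $\kappa\ge\kappa_0:=400^5$. We make no attempt to optimize constants. Put
$$\Theta:=\Big[\frac{400}\kappa,\frac14\Big],\qquad t_\theta:=\Big(\frac{100}{\theta\kappa}\Big)^2\le\frac1{16}\quad(\theta\in\Theta).$$

**Definition 3.3.** For $\theta\in\Theta$ we consider two kinds of blocks.

1. A *Fock block* is the graph triple of $\theta B^s$ in $\mathcal F\oplus\mathcal F$, where $0\le s\le1-t_\theta$.
2. A *test block* is the graph triple of $(4i\theta a_1,4i\theta a_2)$ in $\mathbb C\oplus\mathbb C$, regarded as a real space, where $a\in\mathbb R^2$ is a unit vector.

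Choose a countable dense subset of each of the two parameter sets. The triple $\mathcal C_\kappa$ is the orthogonal direct sum of the corresponding blocks.

**Proposition 3.4.** *The triple $\mathcal C_\kappa$ has intersection $\{0\}$ and is $\kappa$-linearly regular. The norm of a product of steps on $\mathcal C_\kappa$ is at least its norm on any Fock block or test block.*

**Proof.** In every block, Lemma 3.1 applies to all $y$ with $g=20/\kappa$. For Fock blocks this follows from Lemma 3.2, since $\theta\sqrt{t_\theta}/5=20/\kappa$. For test blocks it follows from $4\theta/\sqrt2\ge20/\kappa$. Squaring and summing over the blocks, we get
$$\|v\|^2\le\frac{\kappa^2}4\sum_{j=0}^2\operatorname{dist}(v,C_j)^2\le\kappa^2\max_j\operatorname{dist}(v,C_j)^2$$
for every $v$. The last assertion is clear for the chosen blocks, and it extends to the others by continuity in the parameters. ∎

## 4 The lower bounds

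### 4.1 The expansion of a step

Let $X_1,X_2$ be noncommuting variables and $X_0:=0$. For $w=(i_1,\dots,i_m)$ put
$$e_w(X):=e^{X_{i_1}}e^{-X_{i_2}}e^{X_{i_3}}\cdots,$$
with alternating signs. For a step $S=\sum c_wR_w$ let
$$E:=\sum_{|w|\text{ even}}c_we_w,\qquad O:=\sum_{|w|\text{ odd}}c_we_w .$$
By (3.1),
$$S(A)=\begin{pmatrix}E(A)&O(A)\\O(-A)&E(-A)\end{pmatrix}. \tag{4.1}$$
Let $E_m,O_m$ be the homogeneous parts of degree $m$ of these power series. Write
$$E_0=\alpha,\qquad E_1=u\cdot X,\qquad O_0=\beta,\qquad O_1=v\cdot X,$$
where $\alpha+\beta=1$ and $u,v\in\mathbb R^2$.

**Lemma 4.1.** *Let $S$ be a GMSA step or a universal step, of depth $d$. Then $|u|+|v|\le9d$. If $15\theta d\le1$ and $A_1,A_2$ are operators of norm at most $5\theta$ on a Banach space, then*
$$\|E(A)-\alpha-u\cdot A\|+\|O(A)-\beta-v\cdot A\|\le500\,\theta^2d^2 .$$

**Proof.** Let $|\cdot|_1$ denote the sum of the absolute values of the coefficients of a polynomial. We claim that
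$$|E_m|_1+|O_m|_1\le3\,\frac{(3d)^m}{m!}. \tag{4.2}$$
For a GMSA step this follows from (2.1), because the part of degree $m$ of $e_w$ has $|\cdot|_1$-norm at most $|w|^m/m!$.

Now let $S$ be universal. Evaluating it on the graph triple of $\tau F=(\tau F_1,\tau F_2)$ gives $\|E(\tau F)\|\le1$ for all real $\tau$. For a unit vector $\xi$, the function $\tau\mapsto\langle E(\tau F)\Omega,\xi\rangle$ extends to an entire function of exponential type at most $2d$. Theorem 2.6 therefore gives
$$\|E_m(F)\Omega\|\le(2d)^m/m!.$$
The component of $F_{j_1}\cdots F_{j_m}\Omega$ in $(\mathbb R^4)^{\otimes m}$ is $e_{j_1}\otimes\dots\otimes e_{j_m}$. Hence the vector of the $2^m$ coefficients of $E_m$ has Euclidean norm at most $(2d)^m/m!$, and $|E_m|_1\le(2\sqrt2\,d)^m/m!$. The same argument applies to $O_m$, which proves (4.2).

The case $m=1$ gives $|u|+|v|\le9d$. The sum of the two remainders is at most
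$$3\sum_{m\ge2}\frac{(15\theta d)^m}{m!}\le3(e-2)(15\theta d)^2\le500\,\theta^2d^2 .\qquad∎$$

### 4.2 Analytic continuation

Let $\mathcal X$ be the Banach space of bounded operators on the complexification of $\mathcal F$, whose inner product we take to be linear in the first argument. For $z\in\mathbb C\setminus\{0\}$ and $j=1,2$ define
$$F_j^z:=z\,l(e_j)-z^{-1}l(e_j)^*,\qquad\mathbb B_j^zY:=F_jY-YF_j^z\quad(Y\in\mathcal X).$$
Thus $\mathbb B^z$ is a pair of operators on $\mathcal X$. We give $\mathcal X\oplus\mathcal X$ the maximum norm.

**Lemma 4.2.** *For any steps $S_0,\dots,S_{n-1}$ and any $\theta>0$ there is an entire function $p$ such that:*

1. *$p(1)=1$;*
2. *for $s\in[0,1]$, $|p(s)|$ is at most the norm of $\Pi_n$ on the graph triple of $\theta B^s$;*
3. *$|p(z)|\le\prod_k\|S_k(\theta\mathbb B^z)\|$ for $z\ne0$.*

**Proof.** We first show that, for every noncommutative polynomial $\Phi$, the function
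$$z\mapsto\big\langle(\Phi(\mathbb B^z)Id)\,\Omega,\Omega\big\rangle \tag{4.3}$$
is a polynomial in $z$ whose value at $s\in[0,1]$ is $\langle\Phi(B^s)\Omega,\Omega\rangle$.

The $F_i$ commute with the $G_j$, and left multiplications commute with right multiplications. Expand both expressions in the same way. It then suffices to compare
$$\langle UF^z_{j_m}\cdots F^z_{j_1}\Omega,\Omega\rangle\quad\text{and}\quad\langle UG_{j_1}\cdots G_{j_m}\Omega,\Omega\rangle,$$
where $U$ is a monomial in $F_1,F_2$.

Write $\eta:=F_{j_m}\cdots F_{j_1}\Omega=\sum_q\eta_q$, where $\eta_q$ has tensor degree $q$. In $F_j^z$, raising the degree contributes a factor $z$ and lowering it contributes $z^{-1}$. So the first quantity equals $\sum_qz^q\langle\eta_q,U^*\Omega\rangle$.

For $s=1$ we have $G_j\Omega=F_j\Omega$, and commutation gives $G_{j_1}\cdots G_{j_m}\Omega=\eta$. For general $s$, the vector $G_{j_1}\cdots G_{j_m}\Omega$ is obtained from $\eta$ by replacing each $e_j$ with $f_j$, because $f_1,f_2$ are orthonormal. The vector $U^*\Omega$ involves only $e_1,e_2$, and $\langle f_i,e_j\rangle=s\delta_{ij}$ for $i,j\in\{1,2\}$. So the second quantity equals $\sum_qs^q\langle\eta_q,U^*\Omega\rangle$, as claimed.

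Now let $\Phi(X)$ be half the sum of the four entries of the matrix $S_{n-1}(\theta X)\cdots S_0(\theta X)$. It is a finite linear combination of products of exponentials. Its Taylor polynomials, evaluated at $\mathbb B^z$, converge uniformly on every circle centered at 0. By the maximum principle, the corresponding polynomials (4.3) converge locally uniformly to an entire function $p$. For $z\ne0$ this function is given by (4.3), which implies property 3. For $s\in[0,1]$,
$$p(s)=\tfrac12\big\langle\Pi_n(\Omega,\Omega),(\Omega,\Omega)\big\rangle$$
on the graph triple of $\theta B^s$, which implies property 2. For $s=1$ every $R_j$ fixes $(\Omega,\Omega)$, and hence so does every step. This gives property 1. ∎

The second part of the next lemma is the central estimate. It transfers nonexpansiveness from the test blocks to $\mathcal X\oplus\mathcal X$, with an error of second order only.

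**Lemma 4.3.** *Let $S$ be a step of depth $d$, let $\theta\in\Theta$, and let $1\le|z|\le2$.*

1. *If $S$ is a GMSA step with parameter $\lambda$, then*
$$\|S(\theta\mathbb B^z)\|\le(|1-\lambda|+\lambda)\,e^{2\theta d(|z|-1)}.$$
2. *Suppose that $15\theta d\le1$, and that $S$ is universal or is a GMSA step that is nonexpansive for $\mathcal C_\kappa$. Then*
$$\|S(\theta\mathbb B^z)\|\le1+1500\,\theta^2d^2+18\,\theta d(|z|-1).$$

**Proof.** Put $\zeta:=z/|z|$. For every $u\in\mathbb R^2$, the operators $u\cdot F$ and $u\cdot F^\zeta$ are skew-adjoint of norm at most $2|u|$, and
$$\|u\cdot F^z-u\cdot F^\zeta\|\le2(|z|-1)|u|. \tag{4.4}$$
Also $\|\mathbb B_j^z\|\le5$.

(1) We have $e^{\pm\theta\mathbb B_j^z}Y=e^{\pm\theta F_j}Ye^{\mp\theta F_j^z}$. The left factor is unitary. By (4.4), the right factor has norm at most $e^{2\theta(|z|-1)}$. Hence each $R_w$ with $|w|\le d$ has norm at most $e^{2\theta d(|z|-1)}$ on $\mathcal X\oplus\mathcal X$. Now use (2.1).

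(2) Put $\eta:=500\,\theta^2d^2$. On a test block, (4.1) is the complex matrix
$$\begin{pmatrix}E&O\\\bar O&\bar E\end{pmatrix},\qquad E=E(4i\theta a),\quad O=O(4i\theta a).$$
Its norm is at most 1, by hypothesis and Proposition 3.4. Apply it to $(\nu,\bar\nu)$, where $|\nu|=1$ is chosen so that $|E\nu+O\bar\nu|=|E|+|O|$. This shows that $|E|+|O|\le1$. By Lemma 4.1,
$$|\alpha+4i\theta\langle u,a\rangle|+|\beta+4i\theta\langle v,a\rangle|\le1+\eta\qquad\text{whenever }|a|=1.$$
Taking $a$ parallel to $u$, and then parallel to $v$, gives
$$\sqrt{\alpha^2+16\theta^2|u|^2}+|\beta|\le1+\eta,\qquad|\alpha|+\sqrt{\beta^2+16\theta^2|v|^2}\le1+\eta .$$
Adding these inequalities and using $|\alpha|+|\beta|\ge1$, we obtain
$$\sqrt{\alpha^2+16\theta^2|u|^2}+\sqrt{\beta^2+16\theta^2|v|^2}\le1+2\eta. \tag{4.5}$$

For $Y\in\mathcal X$ we have
$$(\alpha\pm\theta\,u\cdot\mathbb B^\zeta)Y=\big(\tfrac\alpha2\pm\theta\,u\cdot F\big)Y+Y\big(\tfrac\alpha2\mp\theta\,u\cdot F^\zeta\big).$$
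By skew-adjointness, each bracket on the right has norm at most $\frac12\sqrt{\alpha^2+16\theta^2|u|^2}$. Together with (4.4), this gives
$$\|\alpha\pm\theta\,u\cdot\mathbb B^z\|\le\sqrt{\alpha^2+16\theta^2|u|^2}+2\theta(|z|-1)|u|,$$
and likewise for $\beta$ and $v$. By (4.5) and Lemma 4.1,
$$\|E(\pm\theta\mathbb B^z)\|+\|O(\pm\theta\mathbb B^z)\|\le1+3\eta+18\,\theta d(|z|-1).$$
For the maximum norm, the norm of (4.1) is at most the larger of these two row sums. ∎

### 4.3 The main results

**Proposition 4.4.** *Let $\theta\in\Theta$. Let $S_0,\dots,S_{n-1}$ have depths $d_0,\dots,d_{n-1}$, and put $D:=\sum_kd_k$. Suppose that each $S_k$ is either a GMSA step that is nonexpansive for $\mathcal C_\kappa$, or a universal step with $15\theta d_k\le1$. Then, on $\mathcal C_\kappa$,*
$$-\ln\|\Pi_n\|\le K_0\left(\frac D{\theta\kappa^2}+\frac1\kappa\Big(\frac D\theta\sum_k\min\{\theta^2d_k^2,1\}\Big)^{1/2}\right), \tag{4.6}$$
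*where $K_0$ is an absolute constant.*

**Proof.** Put
$$t:=t_\theta,\qquad a:=1500\,\theta D,\qquad b:=1500\sum_k\min\{\theta^2d_k^2,1\}.$$
Then $b\le a$. Let $p$ be the function from Lemma 4.2. Apply Lemma 4.3(2) to the steps with $15\theta d_k\le1$. Apply Lemma 4.3(1) to the others, for which $\ln3\le1500\min\{\theta^2d_k^2,1\}$. With the maximum principle, this gives
$$\ln|p(z)|\le ah+b\qquad\text{for }|z|\le1+h,\quad0\le h\le1 .$$

Let $\gamma\ge0$ satisfy $\|\Pi_n\|\le e^{-\gamma}$. By Proposition 3.4 and Lemma 4.2, $|p|\le e^{-\gamma}$ on $[0,1-t]$. We apply Theorem 2.7 with
$$z_0:=1-t,\qquad h:=\max\{8t,\ b/(2a)\}\le\tfrac12 .$$
The slit lies in $[0,1-t]$. On the circle we have $\ln|p|\le ah+b\le3ah$. Moreover, $\omega\le\frac4\pi\sqrt{t/h}<\frac12$. Since $p(1)=1$, we obtain $(1-\omega)\gamma\le3ah\omega$, and so
$$\gamma\le6ah\omega\le8a\sqrt{th}\le24\,ta+6\sqrt{tab}.$$
Substituting the values of $t$, $a$ and $b$ gives (4.6). ∎

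**Theorem 4.5.** *There is an absolute constant $K$ with the following property. Let $\kappa\ge\kappa_0$, and let $S_0,\dots,S_{n-1}$ be GMSA steps of depths $d_0,\dots,d_{n-1}$ that are nonexpansive for the $\kappa$-linearly regular triple $\mathcal C_\kappa$. Then, on this triple:*

1. *If $d_k\le d\le\kappa^2$ for all $k$, then*
$$\|\Pi_n\|\ge\exp\Big(-Kn\min\big\{(d/\kappa)^{4/3},\ \sqrt d/\kappa\big\}\Big).$$
2. *If $d_k\le d$ for all $k$, then $\|\Pi_n\|\ge\exp(-Knd\,\kappa^{-6/5})$.*
3. *For arbitrary depths,*
$$\|\Pi_n\|\ge\exp\Big(-\frac K{\kappa\sqrt{\ln\kappa}}\sum_kd_k\Big).$$

**Proof.** Take $K:=6K_0$. Suppose first that all $d_k\le d$, so that $D\le nd$.

If $d\le\kappa/400^3$, then $\theta:=(d\kappa^2)^{-1/3}$ belongs to $\Theta$, and (4.6) gives
$$-\ln\|\Pi_n\|\le K_0n\Big(\frac d{\theta\kappa^2}+\frac{\sqrt{\theta d^3}}\kappa\Big)=2K_0n\Big(\frac d\kappa\Big)^{4/3}. \tag{4.7}$$
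For any $d$, the choice $\theta=1/4$ gives
$$-\ln\|\Pi_n\|\le K_0n\Big(\frac{4d}{\kappa^2}+\frac{2\sqrt d}\kappa\Big). \tag{4.8}$$

If $d\le\kappa^{2/5}$, then (4.7) applies because $\kappa\ge400^5$. In this case the minimum in (1) is $(d/\kappa)^{4/3}$, which is at most $d\kappa^{-6/5}$. If $d>\kappa^{2/5}$, the minimum is $\sqrt d/\kappa$, which is again at most $d\kappa^{-6/5}$, and we use (4.8). There $d/\kappa^2\le d\kappa^{-6/5}$ always, and $d/\kappa^2\le\sqrt d/\kappa$ when $d\le\kappa^2$. This proves (1) and (2).

For (3), consider the values $\theta=2^{-q}$ with integers $2\le q\le\frac12\log_2\kappa$. They belong to $\Theta$, satisfy $\theta\ge\kappa^{-1/2}$, and there are at least $\frac12\ln\kappa$ of them. For each $k$, summing two geometric series gives
$$\sum_\theta\frac{\min\{\theta^2d_k^2,1\}}\theta=d_k\sum_\theta\min\Big\{\theta d_k,\frac1{\theta d_k}\Big\}\le4d_k .$$
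Hence one of these values satisfies $\theta^{-1}\sum_k\min\{\theta^2d_k^2,1\}\le8D/\ln\kappa$. For this value, (4.6) gives
$$-\ln\|\Pi_n\|\le K_0D\Big(\kappa^{-3/2}+\frac{\sqrt8}{\kappa\sqrt{\ln\kappa}}\Big)\le\frac{KD}{\kappa\sqrt{\ln\kappa}}.\qquad∎$$

For universal steps, the exponent $4/3$ needs no modular structure.

**Theorem 4.6.** *Let $\kappa\ge\kappa_0$, and let $S_0,\dots,S_{n-1}$ be universal steps of depth at most $d\le\kappa/400^3$. Then, on $\mathcal C_\kappa$,*
$$\|\Pi_n\|\ge\exp\big(-Kn(d/\kappa)^{4/3}\big).$$

**Proof.** For $\theta=(d\kappa^2)^{-1/3}\in\Theta$ we have $\theta d=(d/\kappa)^{2/3}\le1/15$. So Proposition 4.4 applies and gives (4.7). ∎

In particular, universal steps can reduce the error on $\mathcal C_\kappa$ by a factor $e^{-c/\kappa}$ per unit of depth, counting $d$ units for each step, only if $d$ is at least of the order of $\kappa$.

## 5 Applications and examples

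We first state the consequence for the algorithm of [2].

**Corollary 5.1.** *Let $\kappa\ge\kappa_0$, and let $U_n:=P_{n\bmod3}$ be the projections of $\mathcal C_\kappa$. These input operators are firmly nonexpansive and approximately shrinking. Their fixed point sets form a boundedly regular family with intersection $\{0\}$. Let $\{T_k\}$ and $\{\lambda_k\}$ satisfy the hypotheses of [2, Theorem 3.2], with any $\varepsilon>0$, and suppose that every $T_k$ has depth at most $d\le\kappa^2$. Then there is a starting point for which*
$$\limsup_{n\to\infty}\|x^n\|^{1/n}\ge\exp\Big(-K\min\big\{(d/\kappa)^{4/3},\ \sqrt d/\kappa\big\}\Big).$$

**Proof.** Metric projections are firmly nonexpansive and approximately shrinking, and bounded regularity follows from Proposition 3.4. Let $q$ denote the right-hand side. By Remark 2.5 and Theorem 4.5, $\|nq^{-n}\Pi_n\|\ge n$ for all $n$. The uniform boundedness principle gives a point $x^0$ for which $nq^{-n}\|x^n\|$ is unbounded. ∎

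The examples below use the endpoint value 2 of the relaxation parameters. Each involves finitely many steps, so replacing 2 by $2-\varepsilon$, with $\varepsilon$ small enough, changes its error factor by arbitrarily little.

The first two examples are classical in substance. They show that three subspaces are needed, and that the degree in Theorem 4.6 must be restricted if the Chebyshev rate is to be excluded.

**Example 5.2** (two subspaces). Let $C_1,C_2$ be $\kappa$-linearly regular, with $\kappa\ge1$ and intersection $C$. Put $V:=R_1R_2$, and let $q\ge0$ be the least integer with $2^q\ge\kappa$. Apply $P_1P_2P_1$ to a vector $x\perp C$, and then apply $P_1V^m$ for $m=1,2,4,\dots,2^{q-1}$. This takes $2^{q+1}+q+1<6\kappa$ nonexpansive steps of depth 1.

Since $R_1VR_1=V^{-1}$, on $C_1$ we have
$$P_1V^m=\tfrac12(V^m+V^{-m}),\qquad P_1P_2=\tfrac14(V^{-1}+2Id+V).$$
The final vector $y\in C_1$ therefore satisfies
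$$(Id-V)y=2^{-q-2}\,V^{-2^q}(Id+V)(Id-V^{2^{q+1}})P_1x .$$
Hence $\operatorname{dist}(y,C_2)=\frac12\|y-Vy\|\le2^{-q-1}\|x\|$, and $\operatorname{dist}(y,C)\le\frac12\|x\|$.

**Example 5.3** (one long universal step). For a $\kappa$-linearly regular triple with intersection $C$, put
$$\Delta:=Id-\tfrac13(P_0+P_1+P_2).$$
Then $0\le\Delta\le Id$, and $\Delta\ge1/(3\kappa^2)$ on $C^\perp$. Let $f$ be the polynomial of degree $d$ defined by
$$f(\sin^2\varphi)=\Big(\frac{\sin((d+1)\varphi)}{(d+1)\sin\varphi}\Big)^2 .$$
Since $f(0)=1$ and $0\le f\le1$ on $[0,1]$, the operator $f(\Delta)$ is a universal step of depth $d$. Its norm on $C^\perp$ is at most $3\kappa^2/(d+1)^2$, which is less than $1/2$ for $d\ge3\kappa$.

The last example shows that the parameters $\lambda_k>1$ admitted in [2] can gain much more than a constant factor. Its mechanism is that of Grover's search algorithm [10].

**Example 5.4** (over-relaxation on a single block). Consider the graph triple of $\frac14B^s$, where $s=1-N^{-2}$ and $N$ is large.

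First take GMSA steps with all $\lambda_k\le1$ and total depth $D$. By Lemmas 4.2 and 4.3(1), $|p|\le e^{1/2}$ on $|z|\le1+1/D$. Cauchy's estimate gives $|p'|\le2D$ on $[0,1]$, so $\|\Pi_n\|\ge1-2D/N^2$. Halving the error thus requires $D\ge N^2/4$.

Now allow $\lambda_k=2$, and let $\Delta$ be as in Example 5.3. By Lemmas 3.1 and 3.2 there is an absolute constant $c>0$ such that $\Delta\ge cN^{-2}$ everywhere, and $\langle\Delta v,v\rangle\ge c\|v\|^2$ on the hyperplane $\{v=(x,y):y\perp\Omega\}$. The Rayleigh quotient of $(\Omega,\Omega)$ is $O(N^{-2})$. By the min-max principle, the spectrum of $\Delta$ below $c$ consists of one simple eigenvalue $\sigma\asymp N^{-2}$. Let $\psi$ be a unit eigenvector for it, and let $P_\psi$ be the projection onto $\mathbb R\psi$.

The module $T:=(Id-\Delta)^j$, with $j:=\lceil2c^{-1}\ln N\rceil$, has depth $j$ and is firmly nonexpansive. It satisfies $\|T-P_\psi\|=O(N^{-2}\ln N)$. Choose $i$ such that
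$$\sin\varphi:=\operatorname{dist}(\psi,C_i)\in[\sqrt\sigma,\sqrt{3\sigma}],$$
where $\varphi$ is acute. The operator $R_i(2P_\psi-Id)$ rotates the plane spanned by $\psi$ and $P_i\psi$ through the angle $2\varphi$. If $m$ is the integer nearest to $\pi/(4\varphi)$, then
$$\big\|T\,(R_i(2T-Id))^m\,T\big\|\le|\cos2m\varphi|+(2m+2)\|T-P_\psi\|=O(N^{-1}\ln N).$$
All factors are nonexpansive GMSA steps, and their total depth is $O(N\ln N)$.

**Remark 5.5** (what is not proved). For fixed depth, the best worst-case number of steps needed to halve the error for three subspaces lies between the orders $\kappa^{4/3}$ and $\kappa^2$. We have not determined it. For unrestricted depths, Theorem 4.5(3) separates GMSA from the Chebyshev rate only by the factor $\sqrt{\ln\kappa}$. Finally, as in [2], the operators $S_k$ do not depend on the starting point. Extrapolation rules that compute $\lambda_k$ from the current iterate are not covered.
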